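# Work and Depth of Randomized Fast Subspace Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the multilevel nodal decomposition, randomized fast subspace descent (RFASD) reduces the error by a constant factor in $O(N)$ steps, as a V-cycle does. This paper determines the cost of taking these steps in random order. For objectives that are sums of local polynomials on a grid, an epoch can be carried out exactly in $O(N\log^*N)$ operations, where $\log^*$ is the iterated logarithm. The direct implementation needs $\Theta(N\log N)$. On Nesterov's "worst" problem with an arbitrarily small ridge term, the new bound is optimal in two models of computation. In the online model, no choice of sampling probabilities improves it. On the same problem, the longest chain of dependent steps in an epoch has length $2^{\sqrt{2\log_2N}+O(\log\log N)}$ with high probability. The results hold in every fixed dimension, for sampling with or without replacement.

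## 1. Introduction

Let $f$ be a smooth convex function of the values on a grid with $N$ points, and consider
$$\min_{x\in\mathbb R^N}f(x).\tag{1.1}$$
Subspace descent methods write $\mathbb R^N=\mathcal V_1+\dots+\mathcal V_J$ and correct the iterate in one subspace at a time. In the multilevel nodal decomposition, each $\mathcal V_i$ is spanned by a hat function on one of a sequence of nested grids, and $J<2N$. Visiting the hats level by level gives the multigrid V-cycle [7, 20]. For a quadratic $f$ with a local stencil, such a sweep takes $O(N)$ operations and $O(\log N)$ parallel rounds.

Random orders were analyzed for linear problems by Griebel and Oswald [8] and by Hu, Xu and Zikatanov [11]. In [4], Chen, Hu and Wu randomized the fast subspace descent method of [3] and proved
$$\mathbb E f(x^{k+1})-f^*\le\Big(1-\frac1{J\,C_A\,\kappa_A}\Big)\big(\mathbb E f(x^k)-f^*\big).\tag{1.2}$$
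Here $\kappa_A$ is the condition number of $f$ in the norm of a preconditioner $A$, and $C_A$ is the stability constant of the decomposition. For the discrete Laplacian and the multilevel nodal decomposition, $C_A=O(1)$ [16, 20]. More recently, Wang, Adler and Hu [19] applied randomized coordinate descent to the multilevel system of the Poisson equation. Li and Sun [13] showed that, for coordinate descent, random permutation has the same worst-case iteration complexity as sampling with replacement.

Estimate (1.2) counts steps. In [4], a step in a one-dimensional subspace of a sparse problem is charged $O(1)$ operations, and RFASD is found to have optimal complexity on Nesterov's "worst" problem. A coarse hat has a large support, however, and the direct implementation spends $\Theta(N\log N)$ operations on an *epoch* of $J$ steps. The V-cycle avoids the logarithm because all hats of a level share one grid transfer. A random order changes level all the time. We therefore ask: *how much work, and how many parallel rounds, does the random order require?*

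Similar questions have been studied for other methods. Kelner, Orecchia, Sidford and Zhu [12] implement a randomized Laplacian solver in logarithmic time per step. Henzinger, Jin, Peng and Williamson [10] give a conditional lower bound for the steps of its dual, and bypass it by drawing the random choices in advance. Dependency chains of random orders have at most polylogarithmic length for greedy graph algorithms [2] and for population protocols [5]. For multilevel methods in random order with a general stencil, we know of no earlier work bound below $N\log N$, no superlinear lower bound, and no analysis of the depth.

Our results are the following.

- **Upper bound.** If $f$ is a sum of local polynomials of bounded degree, an epoch can be carried out exactly in $O(N\log^*N)$ operations (Theorem 2.2).
- **Lower bounds.** For the Laplacian with any positive ridge term, $\Omega(N\log^*N)$ operations are necessary when the step sizes are inputs. This holds for all implementations that learn the indices one at a time (Theorem 3.2), and for all local programs that know them in advance (Theorem 3.5). In the first model, with a small ridge term, no sampling distribution reduces the error by a factor of four with less work (Theorem 3.4).
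- **Depth.** For the same objective, the critical path of an epoch has length $2^{\sqrt{2\log_2N}}$ up to polylogarithmic factors (Theorem 4.4). This exceeds every power of $\log N$.

Without the ridge term, the claim of linear work in [4] is correct, owing to a cancellation (Proposition 5.1).

Several tools come from the theory of data structures. The implementation is a segment tree with deferred updates, and its rapidly growing branching resembles that in [1, 21]. The online lower bound uses the chronogram method of Fredman and Saks [6] in a linear-algebraic form; see also [17]. The bound for local programs counts gates that cannot be shared, as is done for Boolean sums [14]. The depth analysis uses Cartesian trees [18].

Section 2 fixes the setting and gives the implementation. Section 3 proves the lower bounds on the work, and Section 4 determines the depth. Section 5 compares some examples, and Section 6 lists the remaining questions.

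## 2. Implementing Fast Subspace Descent Methods

This section describes the decomposition and the objectives, and then the algorithm.

### 2.1. Problem Setting

Fix a dimension $d\ge1$. Let $\ell$ be the number of levels, which we assume to be large. A vector $x\in\mathbb R^N$ is a function on the lattice points of $[0,2^\ell]^d$ that vanishes on the boundary, so $N=(2^\ell-1)^d$. An *$h$-cube* is a closed cube in $[0,2^\ell]^d$ with side $2^h$ and vertices in $2^h\mathbb Z^d$.

Distances are in the maximum norm and logarithms are to base 2. The number of logarithms needed to bring $N$ down to at most 1 is $\log^*N$. Positive constants $c,C$ may change from line to line and depend only on $d$ and on the degree $q$ below.

An *index* $i$ consists of a *height* $h(i)\in\{0,\dots,\ell-1\}$ and an interior point $z(i)\in2^{h(i)}\mathbb Z^d$, its *center*. We set $\mathcal V_i=\operatorname{span}\{\phi_i\}$, where
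$$\phi_i(y)=\prod_{a=1}^d\phi_i^a(y_a),\qquad \phi_i^a(s)=\big(1-2^{-h(i)}|s-z_a(i)|\big)_+ .$$
The support $S_i$ of $\phi_i$ is a union of $2^d$ cubes of side $2^{h(i)}$. At most $2^{-dh}N$ indices have height $h$, so $N\le J<2N$. For $d=1$ this is the decomposition used in [4].

Let $A$ be the $(2d+1)$-point Laplacian, with diagonal entries $2d$. A step with index $i_k$ and step size $\alpha_k$ is
$$g_k=\langle\nabla f(x^k),\phi_{i_k}\rangle,\qquad t_k=-\frac{\alpha_kg_k}{\|\phi_{i_k}\|_A^2},\qquad x^{k+1}=x^k+t_k\phi_{i_k}.\tag{2.1}$$
In RFASD the indices are independent, and uniform unless stated otherwise. In RFASD$_{\rm perm}$ an epoch is a uniformly random permutation of the indices.

The upper bound uses one assumption on the objective.

- **(PE) Polynomial energy.** We have $f(x)=\sum_Qf_Q(x)$, summed over the 0-cubes. Each $f_Q$ is a given polynomial of degree at most $q$ in the values of $x$ at the vertices of $Q$.

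This includes variable coefficients and quartic energies. The lower bounds already hold for
$$f_\sigma(x)=\tfrac12x^{\intercal}Hx-b^{\intercal}x,\qquad H=A+\sigma I,\quad\sigma\ge0.$$
For $d=1$ and $b=e_1$, these are, up to scaling, Nesterov's "worst" convex function ($\sigma=0$) and the truncation of his "worst" strongly convex function ($\sigma>0$) [15]. If $\sigma\le4^{-\ell}$, then $\kappa_A\le5/4$, and by (1.2) a bounded number of epochs reduces the expected error by any fixed factor.

Put $G_{ij}=\phi_i^{\intercal}H\phi_j$. For $f=f_\sigma$,
$$g_k=\langle\nabla f(x^0),\phi_{i_k}\rangle+\sum_{s<k}G_{i_ki_s}t_s.\tag{2.2}$$
With $A_1=\operatorname{tridiag}(-1,2,-1)$, the tensor structure gives
$$G_{ij}=\sigma\prod_a(\phi_i^a\cdot\phi_j^a)+\sum_a(A_1\phi_i^a\cdot\phi_j^a)\prod_{a'\ne a}(\phi_i^{a'}\cdot\phi_j^{a'}).\tag{2.3}$$

**Lemma 2.1.** *Let $h(j)\le h(i)$.*

*(a) $G_{ij}=0$ unless the interiors of $S_i$ and $S_j$ meet.*

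*(b) If no coordinate of $z(j)$ is divisible by $2^{h(i)}$, then $S_j$ lies in one $h(i)$-cube and $G_{ij}=\sigma\,\phi_i\cdot\phi_j$.*

*Proof.* The vector $H\phi_i$ vanishes outside $S_i$, and $\phi_j$ vanishes outside the interior of $S_j$. This gives (a).

In (b), each coordinate of $z(j)$ is at distance at least $2^{h(j)}$ from $2^{h(i)}\mathbb Z$, so $S_j$ lies in one $h(i)$-cube. On that cube $\phi_i$ is affine in each variable. Hence $A\phi_i$ vanishes at its interior lattice points. ∎

### 2.2. An Implementation with Few Grids

We keep only a sparse selection of the grids. Define
$$c_0=0,\qquad c_{j+1}=\min\{\ell,\ c_j+\lceil2^{c_j/2}\rceil\},$$
and let $r$ be the first index with $c_r=\ell$. The sequence starts $0,1,3,6,14,142$. Once $c_j\ge8$ we have $c_{j+1}/4\ge2^{c_j/4}$ until $\ell$ is reached, so $r\le\log^*N+O(1)$.

The *stored cubes* are the $c_j$-cubes with $0\le j<r$. There are $O(N)$ of them, and under inclusion they form a forest with $r$ generations. Let $\mathcal M$ be the $2^d$-dimensional space of multilinear polynomials on $\mathbb R^d$.

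Each stored cube $Q$ carries an element $u_Q\in\mathcal M$ and a polynomial $F_Q$ of degree at most $q$ on $\mathcal M$. We maintain two invariants.

- **(I1)** At the vertices of each 0-cube $Q$, the iterate equals $\sum_{P\supseteq Q}u_P$, summed over stored cubes.
- **(I2)** If $Q$ is a 0-cube, then $F_Q(w)=f_Q(u_Q+w)$. Otherwise $F_Q(w)=\sum_PF_P(u_Q+w)$, summed over the children of $Q$.

**Algorithm 2.1** (one step with index $i$).

1. Find $j$ with $c_j\le h(i)<c_{j+1}$. Let $\mathcal Q_i$ be the set of $c_j$-cubes in $S_i$. For $Q\in\mathcal Q_i$, let $\phi_Q\in\mathcal M$ agree with $\phi_i$ on $Q$.
2. For each $Q\in\mathcal Q_i$, compute $w_Q=\sum_{P\supsetneq Q}u_P$.
3. Form the univariate polynomial $p(t)=\sum_{Q\in\mathcal Q_i}F_Q(w_Q+t\phi_Q)$. Choose $t$ by (2.1) with $g=p'(0)$, or by a line search on $p$.
4. For each $Q\in\mathcal Q_i$:
   - set $\Delta(w)=F_Q(w+t\phi_Q)-F_Q(w)$, add $\Delta$ to $F_Q$, and add $t\phi_Q$ to $u_Q$;
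   - for each ancestor $P$ of $Q$ in increasing order, replace $\Delta(w)$ by $\Delta(u_P+w)$ and add it to $F_P$.

**Theorem 2.2.** *Assume (PE). Algorithm 2.1 produces the iterates (2.1) exactly. The memory, the setup and the recovery of an iterate each cost $O(N)$. An epoch that visits every index once, in any order, costs $O(N\log^*N)$ operations. If indices are sampled with probabilities $p_i=O(1/J)$, the expected cost of a step is $O(\log^*N)$.*

*Proof.* Initially, let $u_Q$ interpolate $x^0$ on each 0-cube, let the other $u_Q$ vanish, and compute the $F_Q$ from the bottom up. An iterate is recovered by summing the $u_Q$ from the top down. Each polynomial has $O(1)$ coefficients, so both tasks cost $O(N)$.

By the invariants, $F_Q(w_Q+w)$ is the sum of $f_{Q'}(x+w)$ over the 0-cubes $Q'\subseteq Q$. The hat $\phi_i$ is multilinear on each cube of $\mathcal Q_i$ and zero on the other $c_j$-cubes. Thus $p(t)$ and $f(x+t\phi_i)$ differ by a constant. Step 4 adds $t\phi_i$ to the function in (I1) and restores (I2) along each path to a root.

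The step costs $O(r|\mathcal Q_i|)$, where $|\mathcal Q_i|=2^{d(h(i)-c_j+1)}$. Finally,
$$\sum_i|\mathcal Q_i|\le2^dN\sum_{j<r}(c_{j+1}-c_j)2^{-dc_j}\le2^{d+1}N\sum_{j<r}2^{-c_j/2}=O(N).\qquad∎$$

**Remark 2.3.** Keeping only the finest grid gives the direct implementation. Keeping the two grids of heights $0$ and $\lceil\log\ell\rceil$ already gives $O(N\log\log N)$, by the same sum.

## 3. Work Analysis

In this section $f=f_\sigma$ with $\sigma>0$. We divide the past of a step into $\Theta(\log^*N)$ windows and show that a typical fine step pays separately for each window.

### 3.1. Probes and windows

Let $h_0=\lceil\log(12d)\rceil$. A *probe* is an index of height at most 2 whose center has no coordinate divisible by $2^{h_0}$. At most $N/4$ indices have height above 2, and at most $3d\,2^{-h_0}N\le N/4$ others fail the second condition. So all but at most $N/2$ indices are probes.

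The support of a probe $m$ lies in one $h_0$-cube $Q(m)$. By Lemma 2.1, whenever $h(i)\ge h_0$,
$$G_{mi}>0\ \text{ if }Q(m)\subseteq S_i,\qquad G_{mi}=0\ \text{ otherwise}.\tag{3.1}$$

Consider a run of $T\ge N/2$ steps. For $j\ge1$ put
$$h_1=100h_0,\qquad h_{j+1}=16^{dh_j},\qquad n_j=\lfloor T/\sqrt{h_j}\rfloor,\qquad\nu_j=2^{d(h_j+6)}.$$
Let $R$ be the largest $j$ with $h_j<\ell$. Since $2^{h_j}\le h_{j+1}\le2^{2^{h_j}}$, we have $R=\Theta(\log^*N)$. At most $\nu_j$ probes have their center within distance $2^{h_j+2}$ of a given point, and
$$\sum_j\nu_jn_{j+1}\le T\sum_j2^{d(6-h_j)}\le T/100.\tag{3.2}$$

Let $\mathcal K$ be the set of steps $k$ with $T/8\le k\le T/4$. For $k\in\mathcal K$ and $1\le j\le R$, define the disjoint *windows*
$$W_j(k)=\{s:\ k-n_j\le s<k-n_{j+1}\}.$$
They satisfy $|W_j(k)|\ge T/(2\sqrt{h_j})$. We say that $W_j(k)$ *covers* a probe $m$ if some $s\in W_j(k)$ satisfies
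$$h_0\le h(i_s)\le h_j\qquad\text{and}\qquad Q(m)\subseteq S_{i_s}.$$
Such an $s$ is a *witness*.

At every height from $h_0$ to $h_j$, some support contains $Q(m)$. Hence, for uniform sampling with or without replacement and $T=J$,
$$\mathbb P\big(W_j(k)\text{ does not cover }m\big)\le\Big(1-\frac{h_j}{2J}\Big)^{|W_j(k)|}\le e^{-\sqrt{h_j}/4}\le e^{-5}.\tag{3.3}$$
The same bound holds conditionally on $i_k=m$.

### 3.2. Lower bound for online implementations

Fix $x^0$ with $\langle\nabla f(x^0),\phi_i\rangle\ne0$ for all $i$. This excludes only finitely many hyperplanes.

- **(ON) Online implementation.** The memory consists of real registers, initialized free of charge. In step $k$ the implementation receives $i_k$, reads some registers and outputs $g_k$. It then receives $\alpha_k$ and overwrites some registers. The output is a differentiable function of the values read, and the written values are differentiable functions of these values and $\alpha_k$. The addresses and the functions may depend arbitrarily on $f,x^0,i_0,\dots,i_k$. The outputs must be correct for all $(\alpha_0,\dots,\alpha_{T-1})$ in some nonempty open box. The *cost* is $T$ plus the number of reads and writes.

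Algorithm 2.1 is of this kind. The box may be arbitrarily small. The model therefore covers programs that branch on finitely many comparisons of computed values, since all outcomes are constant on some smaller box. The step sizes have to be inputs because the model makes all computation on the indices free.

**Lemma 3.1.** *Let the indices have any joint distribution, and let $0<\theta\le1/T$. Let $U_j(k)$ be the set of probes $m$ that are covered by $W_j(k)$ and satisfy $\mathbb P(i_k=m\mid i_0,\dots,i_{k-1})\ge\theta$. Every online implementation has expected cost at least*
$$\theta\sum_{k\in\mathcal K}\sum_{j=1}^R\mathbb E|U_j(k)|.$$

*Proof.* For a fixed index sequence, $g_k$ is a polynomial in $\alpha_0,\dots,\alpha_{k-1}$ that is nonzero at the origin. There are finitely many index sequences, so at some point of the box none of these polynomials vanishes. All differentials below are taken at that point.

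By (2.1), $\partial t_s/\partial\alpha_s\ne0$. Thus $dt_0,\dots,dt_s$ is a basis of the span of $d\alpha_0,\dots,d\alpha_s$. The differential of a register last written in step $s$ lies in this span.

Fix $k$, $j$ and the history $i_0,\dots,i_{k-1}$. Let $\pi$ be the projection onto the coordinates $dt_s$ with $s\in W_j(k)$. It annihilates the differentials of registers last written before this window. Let $Y_j(k)$ be the number of writes in the $n_{j+1}$ steps preceding step $k$. At most $Y_j(k)$ registers were last written after the window.

Let $Z$ consist of those $m\in U_j(k)$ for which step $k$, given $i_k=m$, reads no register last written in $W_j(k)$. By the chain rule, the vectors $\pi(dg_k)$ for $m\in Z$ lie in one space of dimension at most $Y_j(k)$. By (2.2),
$$\operatorname{rank}\,(G_{mi_s})_{m\in Z,\ s\in W_j(k)}\le Y_j(k).$$

Select greedily at least $|Z|/\nu_j$ probes from $Z$ whose centers are more than $2^{h_j+2}$ apart, and take one witness for each. The support of a witness has diameter at most $2^{h_j+1}$. By (3.1), the corresponding submatrix is diagonal and nonsingular. Hence $|Z|\le\nu_jY_j(k)$.

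It follows that step $k$ reads a register last written in $W_j(k)$ with probability at least $\theta\,\mathbb E\big(|U_j(k)|-\nu_jY_j(k)\big)$. Let $X$ and $Y$ be the total numbers of reads and writes. The windows of a step are disjoint, and $\sum_kY_j(k)\le n_{j+1}Y$. Therefore
$$\mathbb EX\ge\theta\sum_{k,j}\mathbb E|U_j(k)|-\theta\Big(\sum_j\nu_jn_{j+1}\Big)\mathbb EY.$$
By (3.2), the coefficient of $\mathbb EY$ is at most 1. ∎

**Theorem 3.2.** *For every $\sigma>0$, an online implementation of one epoch of RFASD or RFASD$_{\rm perm}$ on $f_\sigma$ has expected cost at least $cN\log^*N$.*

*Proof.* Take $T=J$ and $\theta=1/J$. There are at least $J/2$ probes. Each has been drawn before step $k\in\mathcal K$ with probability at most $1/4$. A probe not yet drawn has conditional probability at least $\theta$. By (3.3),
$$\mathbb E|U_j(k)|\ge(3/4-e^{-5})J/2\ge J/4.$$
Lemma 3.1 gives the bound $|\mathcal K|R/4$. ∎

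### 3.3. Lower bound for arbitrary sampling probabilities

One might try to save work by sampling the coarse hats less often. We now show that convergence forbids this. Let $0<\sigma\le4^{-\ell}$.

- **(EF) Effective sampling.** The indices are independent with a common distribution $(p_i)$. With exact line search, $T$ steps give $\mathbb Ef(x^T)-f^*\le\frac14(f(x^0)-f^*)$ for every $x^0$.

By the estimate behind (1.2), uniform sampling is effective with $T=O(N)$.

Put $\omega_i=Tp_i$. Call an $h_0$-cube $Q$ *$j$-starved* if
$$\sum\{\omega_i:\ h_0\le h(i)\le h_j,\ Q\subseteq S_i\}<10\sqrt{h_j}.$$

**Lemma 3.3.** *Assume (EF). Then $T\ge N/2$, and at least $N/4$ probes have $\omega_m\ge1/16$. If $j\le R$ and $h_j\ge C(1+T/N)$, at most $N/8$ probes lie in $j$-starved cubes.*

*Proof.* Let $\Pi_i$ be the $H$-orthogonal projection onto $\mathcal V_i$, and let $\lambda$ be the least eigenvalue of $\sum p_i\Pi_i$. Each step multiplies the mean error by $I-\sum p_i\Pi_i$. Jensen's inequality and (EF) give $(1-\lambda)^T\le1/2$, so $T\lambda\ge1/2$. Thus $\sum\omega_i\Pi_i\succeq I/2$ in the $H$-inner product. Equivalently,
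$$\sum_i\omega_i\frac{(g\cdot\phi_i)^2}{\|\phi_i\|_H^2}\ge\frac12\|g\|_{H^{-1}}^2\qquad\text{for all }g\in\mathbb R^N.\tag{3.4}$$

Taking the trace gives $T\ge N/2$. Next, compress $\sum\omega_i\Pi_i$ to the $H$-orthogonal complement of the hats with $\omega_i\ge1/16$. The compression has trace at most $J/16<N/8$, so the complement has dimension less than $N/4$. Hence more than $3N/4$ indices have $\omega_i\ge1/16$, and at least $N/4$ of them are probes.

For the last assertion, let $B$ be the set of centers of the $j$-starved cubes, and let $\varepsilon=2^{-dh_0}/24$. An $h_0$-cube contains at most $3\cdot2^{dh_0}$ probes. It suffices to show that $|B|\ge\varepsilon N$ forces $h_j<C(1+T/N)$. We do this by testing (3.4) at each height $h$ with $h_0<h\le h_j$.

*Test vectors.* For an $h$-cube $Q$, let $\psi_Q$ be the hat of height $h-1$ with support $Q$. Put $\beta_Q=\sum_{y\in B}\psi_Q(y)$, so that $\beta_Q\le2^{dh}$.

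Let $\delta=\varepsilon/(4d)$. At most $2d\delta N=\varepsilon N/2$ centers of $h_0$-cubes are closer than $\delta2^{h-1}$ to the boundary of their $h$-cube. At all other centers, $\sum_Q\psi_Q\ge\delta^d$. So $\sum_Q\beta_Q\ge cN$, and there is a family $\mathcal Q$ of at least $cN2^{-dh}$ cubes with $\beta_Q\ge c2^{dh}$.

For $\xi\in\mathbb R^{\mathcal Q}$ set
$$g_\xi=\sum_Q\xi_Q\mathbf 1_{B\cap Q},\qquad v_\xi=\sum_Q\xi_Q\psi_Q.$$
Then $g_\xi\cdot v_\xi\ge c2^{dh}\|\xi\|_2^2$. Since $\sigma\le4^{-h}$, also $\|v_\xi\|_H^2\le C2^{(d-2)h}\|\xi\|_2^2$. Consequently,
$$\|g_\xi\|_{H^{-1}}^2\ge c\,2^{(d+2)h}\|\xi\|_2^2.\tag{3.5}$$

*A trace estimate.* Choose a constant integer $a\ge1$ so large that at most $|\mathcal Q|/2$ hats have height $h+a$ or more. The vector $g_\xi$ is orthogonal to all of them for $\xi$ in a subspace of dimension at least $|\mathcal Q|/2$. By (3.4) and (3.5), the nonnegative quadratic form
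$$\xi\mapsto\sum_{h(i)<h+a}\omega_i\frac{(g_\xi\cdot\phi_i)^2}{\|\phi_i\|_H^2}$$
therefore has trace at least $c4^hN$.

On the other hand, $\|\phi_i\|_H^2\ge c2^{(d-2)h(i)}$ and $|B\cap S_i|\le C2^{dh(i)}$. So index $i$ contributes at most
$$\omega_i|B\cap S_i|^2/\|\phi_i\|_H^2\le C\omega_i4^{h(i)}|B\cap S_i|$$
to the trace. The indices of height below $h_0$ contribute at most $CT$ in total. Thus
$$cN\le4^{-h}T+\sum_{h_0\le h(i)<h+a}4^{h(i)-h}\omega_i|B\cap S_i|.$$

*Summation.* Sum over $h_0<h\le h_j-a$ and use the definition of a starved cube:
$$c(h_j-a-h_0)N\le T+4^a\sum_{h_0\le h(i)\le h_j}\omega_i|B\cap S_i|\le T+10\cdot4^a\sqrt{h_j}\,N.$$
This gives $h_j<C(1+T/N)$. ∎

**Theorem 3.4.** *Let $0<\sigma\le4^{-\ell}$, and let $(p_i)$ and $T$ satisfy (EF). Every online implementation of these $T$ steps has expected cost at least $cN\log^*N$.*

*Proof.* We may assume $T\le N\log^*N$. Since $h_j\ge2^j$, the condition $h_j\ge C(1+T/N)$ holds for all but $O(\log\log^*N)$ values of $j\le R$.

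For each such $j$, Lemma 3.3 gives at least $N/8$ probes that have $p_m\ge\theta:=1/(16T)$ and lie in cubes that are not $j$-starved. The window $W_j(k)$ fails to cover such a probe with probability at most
$$\exp\big(-10\sqrt{h_j}\,|W_j(k)|/T\big)\le e^{-5}.$$
So $\mathbb E|U_j(k)|\ge N/10$. Since $\theta|\mathcal K|\ge c$, Lemma 3.1 completes the proof. ∎

### 3.4. Lower bound when the order is known in advance

The indices can be drawn before the iteration starts, which is decisive in [10]. Here it does not help a program that uses only nearby data.

- **(LP) Local program.** Given $i_0,\dots,i_{J-1}$, the program is an acyclic circuit with independent inputs $t_0,\dots,t_{J-1}$. Its gates compute arbitrary functions of at most two arguments, and it outputs every $g_k$ in (2.2). A directed path may lead from $t_s$ to the output $g_k$ only if $s<k$ and $S_{i_s}\cap S_{i_k}\ne\emptyset$.

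Algorithm 2.1 is local. Indeed, $u_P$ depends only on steps whose support contains $P$, and $F_Q$ only on steps whose support meets $Q$.

**Theorem 3.5.** *Let $\sigma>0$. For one epoch of RFASD or RFASD$_{\rm perm}$, the expected number of gates in the smallest local program is at least $cN\log^*N$.*

*Proof.* Take $T=J$. Call $k\in\mathcal K$ *isolated* if $i_k$ is a probe and the following holds for each $j\le R$: no other step $k'$ with $|k-k'|\le n_{j+1}$ uses a probe centered within $2^{h_j+2}$ of $z(i_k)$. Given that $i_k$ is a particular probe, isolation fails with probability at most
$$\sum_j2n_{j+1}\nu_j/(J-1)\le0.04,$$
by (3.2).

For isolated $k$, let $a_k$ be the number of windows that cover $i_k$, and choose one witness in each. By (2.2) and (3.1), the output $g_k$ depends on the corresponding inputs. The circuit thus contains a tree directed toward $g_k$ with these $a_k$ inputs as leaves. It has at least $a_k-1$ branching gates, each reached from witnesses in two different windows.

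We claim that no gate is a branching gate for two isolated steps $k\ne k'$. Suppose it is reached from witnesses in windows $j<j'$ of $k$, and from witnesses in windows $l<l'$ of $k'$. We may assume $j\le l$. All these witnesses reach both outputs.

By locality, the support of the witness in $W_j(k)$ meets the supports of both probes. Their centers are therefore within $2^{h_j+1}+8\le2^{h_j+2}$ of each other. The witness in $W_{j'}(k)$ precedes $k'$, so $k'>k-n_{j+1}$. The witness in $W_{l'}(k')$ precedes $k$, so $k>k'-n_{l+1}\ge k'-n_{j+1}$. This contradicts the isolation of $k$.

The circuit thus has at least $\sum(a_k-1)$ gates, summed over isolated $k$. A step uses a probe with probability at least $1/2$. By (3.3), the expectation of the sum is at least $\frac12|\mathcal K|(0.9R-1)$. ∎

## 4. Depth Analysis

By (2.2), step $k$ uses the result of an earlier step $s$ directly if and only if $G_{i_ki_s}\ne0$. A *chain* is an increasing sequence of steps in which consecutive members interact in this way. The *depth* $D$ of an epoch is the length of its longest chain. It equals the least number of parallel rounds in which the steps can be scheduled if interacting steps keep their order.

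We allow $\sigma\ge0$ and put
$$\gamma=d\ \text{ if }\sigma>0,\qquad\gamma=d-1\ \text{ if }\sigma=0.$$

It is convenient to work in continuous time. Give each index an independent Poisson process of rate 1, and call its points *events*. Listing all events in order gives RFASD. Listing the first event of each index gives RFASD$_{\rm perm}$.

### 4.1. Existence of long chains

**Lemma 4.1.** *Let $\gamma\ge1$. With probability $1-o(1)$, the first events in $[0,1/2]$ contain a chain of length at least $2^{\sqrt{2\gamma\ell}-C\log\ell}$.*

*Proof.* Write $i'\prec i$ if $h(i')<h(i)$ and
$$z_a(i)<z_a(i')<z_a(i)+2^{h(i)}\quad(a\le\gamma),\qquad z_a(i')=z_a(i)\quad(a>\gamma).$$
This relation is transitive. For $1\le\Delta\le h(i)$, at least $2^{\gamma(\Delta-1)}$ indices $i'\prec i$ have height $h(i)-\Delta$.

Moreover, $i'\prec i$ implies $G_{ii'}>0$. In (2.3), all products $\phi_i^a\cdot\phi_{i'}^a$ are positive. The factor $A_1\phi_i^a\cdot\phi_{i'}^a$ equals $0$ for $a\le\gamma$ and $2^{1-h(i)}$ for $a>\gamma$. So the first term is positive when $\sigma>0$, and the term $a=d$ is positive when $\sigma=0$.

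Take a complete binary tree with generations $0,\dots,n-1$, where $n\le\ell$. Give each vertex of generation $j$ a time slot of length $2^{-j}/(2n)$. Arrange the slots consecutively in $[0,1/2]$ in *symmetric order*: left subtree, vertex, right subtree.

We assign indices to the vertices from the top down. The index of height $\ell-1$ acts as the parent of the root. A vertex of generation $j$ whose parent has index $i$ receives an index $i'\prec i$ whose first event falls in the slot of that vertex, with
$$h(i')=h(i)-\Delta_j,\qquad\Delta_j=1+\lceil(j+2+2\log\ell)/\gamma\rceil.$$

There are at least $4\ell^22^j$ candidates. Their height has not been examined in earlier generations, so they succeed independently, each with probability at least $2^{-j}/(4n)$. All of them fail with probability at most $e^{-\ell}$. The whole construction thus fails with probability at most $2^ne^{-\ell}=o(1)$.

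The heights remain nonnegative provided
$$\sum_{j<n}\Delta_j\le\frac{n^2}{2\gamma}+n(4+2\log\ell)\le\ell-1,$$
which holds for $n=\lfloor\sqrt{2\gamma\ell}-C\log\ell\rfloor$. Of two consecutive vertices in symmetric order, one is an ancestor of the other. Hence the $2^n-1$ chosen events form a chain. ∎

### 4.2. Locality of chains

For the upper bound, we first show that a chain cannot travel far in a short time. Put $\rho=5\ell$. A sequence of distinct events is *connected* if consecutive supports intersect. Chains and reversed chains are connected.

**Lemma 4.2.** *Let $I$ be a fixed time interval of length at most $\ell^{-C}$. With probability at least $1-2^{-\ell}$, the following holds for every $h$. In each connected sequence of events in $I$ with heights at most $h$, all centers lie within $\rho2^h$ of the first center.*

*Proof.* Let $\beta=\lceil\log\rho\rceil$. Given $h<\ell$ and a lattice point $y$, only $\ell^{O(1)}$ indices have height in $(h-\beta,h]$ and center within $\rho2^h$ of $y$. For $C$ large, the number of their events in $I$ is Poisson with mean at most 1. It reaches $\ell$ with probability at most $1/\ell!$. By a union bound, with probability at least $1-2^{-\ell}$ it is less than $\ell$ for all $h$ and $y$.

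Assume this and use induction on $h$. Suppose that a connected sequence with first center $y$ leaves the ball of radius $\rho2^h$ about $y$. Stop it at its first center outside the ball. Call an event *tall* if its height exceeds $h-\beta$. Fewer than $\ell$ tall events precede the exit.

By induction, a run of events that are not tall moves the center by at most $\rho2^{h-\beta}\le2^h$. Consecutive centers differ by at most $2^{h+1}$. Passing from $y$ through the tall events to the exit therefore takes at most $\ell$ moves, each of length at most $5\cdot2^h$. The total is at most $\rho2^h$, a contradiction. ∎

### 4.3. A weighted tree estimate

A set of vertices of a rooted tree is *closed* if it contains the ancestors of each of its members.

**Lemma 4.3.** *Let a binary tree with $n$ vertices have vertex weights $w_u\ge0$. Suppose that every path from the root has weight at most $\lambda$, and that every closed set of $k\ge\ell$ vertices has weight at least $k\log k$. Then $n\le192\,\ell\,2^{\sqrt{2\lambda}}$.*

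*Proof.* Let $n_u$ be the size of the subtree rooted at $u$. For $1\le x\le n$, let $k(x)$ be the size of the closed set $E_x=\{u:n_u\ge x\}$. We first show that
$$\int_1^yk(x)\,dx=\sum_u\big(\min(n_u,y)-1\big)\ge n(\log y-3),\qquad1\le y\le n.\tag{4.1}$$

This is trivial for $y<2$. For $y\ge2$, put $\chi(m)=m\log\min(m,y/2)$. For $a,b\ge1$,
$$\chi(a+b)-\chi(a)-\chi(b)=a\log\frac{\min(a+b,y/2)}{\min(a,y/2)}+b\log\frac{\min(a+b,y/2)}{\min(b,y/2)}.$$
The right side is at most $a\log\frac{a+b}a+b\log\frac{a+b}b\le a+b$. Each of its two terms is also at most $y/2$.

Apply this at each vertex $u$, with $a-1$ and $b-1$ the sizes of its two subtrees, so that $a+b=n_u+1$. Since $\chi(1)=0$, telescoping gives
$$\sum_u\min(n_u+1,y)\ge\chi(n+1)=(n+1)\log(y/2).$$
This implies (4.1).

Removing $E_x$ leaves at most $2k(x)$ subtrees, each of size less than $x$. Hence $k(x)\ge n/(3x)$. Put $x_0=n/(3\ell)$; we may assume $x_0\ge1$. For $x\le x_0$ we have $k(x)\ge\ell$, so $E_x$ has weight at least $k(x)\log(x_0/x)$.

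Summing the weights of the $n$ paths from the root gives $\sum_un_uw_u\le n\lambda$. With $\mu=\log x_0$, we obtain from (4.1)
$$n\lambda\ge\int_1^{x_0}k(x)\log\frac{x_0}x\,dx=\int_1^{x_0}\Big(\int_1^yk(x)\,dx\Big)\frac{dy}{y\ln2}\ge n\Big(\frac{\mu^2}2-3\mu\Big).$$
Therefore $\mu\le\sqrt{2\lambda}+6$. ∎

### 4.4. The depth of an epoch

**Theorem 4.4.** *For one epoch of RFASD or RFASD$_{\rm perm}$ on $f_\sigma$, with probability $1-o(1)$,*
$$\log D=\sqrt{2\gamma\ell}+O(\log\ell).$$
*In particular, $D=2^{\sqrt{2\log N}+O(\log\log N)}$ for $\sigma>0$, in every fixed dimension.*

*Proof.* With high probability, at most $J$ events occur in $[0,1/2]$. Lemma 4.1 then gives the lower bound for both orders. For $\gamma=0$ the lower bound is trivial.

With high probability, $[0,2]$ contains at least $J$ events and at least $\lceil J/2\rceil$ first events. The last $\lceil J/2\rceil$ entries of a random permutation have the same law as the first $\lceil J/2\rceil$. So it suffices to bound the length of chains in $[0,2]$. Divide $[0,2]$ into $\ell^{O(1)}$ intervals of length at most $\ell^{-C}$, and fix one of them, $I$.

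*Patterns.* For an index $v$, let $\Gamma_v$ be the set of points within distance $2^{h(v)+1}$ of $z(v)$. If $\sigma=0$, keep only the points with some coordinate in $2^{h(v)}\mathbb Z$. Then $\Gamma_v$ is a union of $O(1)$ cubes of dimension $\gamma$ and side $2^{h(v)+2}$. By Lemma 2.1,
$$h(i)\le h(v)\ \text{ and }\ G_{iv}\ne0\quad\Longrightarrow\quad z(i)\in\Gamma_v.\tag{4.2}$$

Let $\mathcal N(v)$ be the set of indices $u$ with $h(u)\le h(v)$ and $\operatorname{dist}(z(u),\Gamma_v)\le\rho2^{h(u)}$. It has at most $C\rho^d2^{\gamma\Delta}$ members of height $h(v)-\Delta$. Hence
$$\sum_{u\in\mathcal N(v)}2^{-\gamma(h(v)-h(u))}\le M:=C\ell\rho^d.\tag{4.3}$$

A *pattern* is a binary tree, with left and right children distinguished, labelled by indices so that each child $u$ of $v$ belongs to $\mathcal N(v)$. Such a child has weight $\gamma(h(v)-h(u))$, and the root has weight 0. A pattern *occurs* if $I$ contains events with its indices whose times increase in symmetric order.

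*Patterns of small weight do not occur.* A pattern with $k$ vertices occurs with probability at most $|I|^k/k!$, the expected number of such tuples of events. There are at most $4^k$ tree shapes. By (4.3), the sum of $2^{-\text{weight}}$ over all patterns with $k$ vertices is at most $J(4M)^k$.

The probability that some pattern with $k$ vertices and weight at most $k\log k$ occurs is therefore at most
$$k^k\,J(4M)^k\,\frac{|I|^k}{k!}\le J(4eM|I|)^k.$$
Choose the intervals so short that $4eM|I|\le2^{-d-2}$. Since $J\le2^{d\ell+1}$, this bound is at most $2\cdot4^{-k}$ for $k\ge\ell$. Thus, outside an event of probability $O(4^{-\ell})$, every occurring pattern with $k\ge\ell$ vertices has weight at least $k\log k$.

*Chains give patterns.* Assume this property and the conclusion of Lemma 4.2. Form the Cartesian tree of a chain in $I$. Its root is an event of greatest height, and its subtrees are built recursively from the parts of the chain before and after that event.

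A child $u$ of $v$ is a highest event in a segment of the chain adjacent to $v$. The end of that segment next to $v$ has its center in $\Gamma_v$, by (4.2). By Lemma 4.2, $z(u)$ is within $\rho2^{h(u)}$ of that center. So $u\in\mathcal N(v)$.

Consequently, every nonempty closed subset of the Cartesian tree is an occurring pattern. Every path from the root has weight at most $\gamma\ell$. Lemma 4.3 bounds the length of the chain by $192\,\ell\,2^{\sqrt{2\gamma\ell}}$. Summing the lengths and the failure probabilities over the $\ell^{O(1)}$ intervals finishes the proof. ∎

## 5. Examples

Two examples show where the extra cost comes from.

### 5.1. The problem without a ridge term

The experiments in [4] have $d=1$ and $\sigma=0$. In that case, and for the Laplacian in any dimension, most pairs of overlapping hats are orthogonal.

**Proposition 5.1.** *For $f_0$, an epoch of RFASD or RFASD$_{\rm perm}$ can be carried out in $O(N)$ expected operations, including setup and recovery of the iterate.*

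*Proof.* We run coordinate descent on the semidefinite multilevel system of [7]. That is, we store all $J$ directional derivatives and add $t_k$ times column $i_k$ of $G$ in step $k$.

By Lemma 2.1, a hat of height $h$ interacts with $O(2^{(d-1)\Delta})$ hats of height $h-\Delta$. The number of nonzeros of $G$ is therefore at most
$$C\sum_h2^{-dh}N\,(h+1)2^{(d-1)h}=O(N).$$
Each entry takes $O(1)$ operations by (2.3), since its factors are sums of piecewise polynomials with $O(1)$ pieces. One restriction sweep gives the initial derivatives, and one prolongation sweep recovers the iterate. ∎

An arbitrarily small ridge term thus leaves (1.2) essentially unchanged but changes the order of the work. Even without it, Theorem 4.4 gives depth $2^{\sqrt{\log N}+O(\log\log N)}$ for the Poisson problem in two dimensions.

### 5.2. Randomizing by levels

Group the hats by their height $h$ and by the class of $z(i)/2^h$ modulo 2. This gives at most $2^d\ell$ blocks. By Lemma 2.1(a), the hats in a block are orthogonal for both $A$ and $H$. The block decomposition therefore has the same constant $C_A$, and (1.2) holds with $J$ replaced by the number of blocks.

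Apply RFASD with these blocks to $f_\sigma$. Each block step is one parallel round. With the usual multigrid restrictions and prolongations, moving from height $h$ to height $h'$ and relaxing there costs $O(2^{-d\min(h,h')}N)$. An epoch thus has expected work $O(N)$ and depth $O(\log N)$. The extra cost of RFASD arises from choosing the level separately at each location.

**Table 5.1.** Cost of one epoch on $f_\sigma$. The last two depths hold with high probability, up to polylogarithmic factors. The lower bound in the last row refers to (ON) and (LP).

| Order and problem | Work | Depth |
|---|---|---|
| Blocks, in V-cycle or random order | $\Theta(N)$ | $O(\log N)$ |
| Random hats, $\sigma=0$, $d=1$ | $\Theta(N)$ | $(\log N)^{O(1)}$ |
| Random hats, $\sigma=0$, $d\ge2$ | $\Theta(N)$ | $2^{\sqrt{2(1-1/d)\log N}}$ |
| Random hats, $\sigma>0$ | $\Theta(N\log^*N)$ | $2^{\sqrt{2\log N}}$ |

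## 6. Conclusions and Future Work

We have determined the cost of visiting the multilevel nodal subspaces in random order. The work exceeds that of a V-cycle by a factor of order $\log^*N$, and in the online model no sampling distribution removes this factor. The loss in parallelism is much larger, since the critical path grows faster than every power of $\log N$.

The lower bounds are asymptotic, and they concern exact implementations that accept the step sizes as inputs. They do not cover a program tailored to one sequence of step sizes, or one that both knows the order in advance and exploits nonlocal cancellations. They also do not apply to methods that take many corrections from the same gradient, such as those in [9]. The depth bound concerns schedules of the steps themselves, rather than all parallel algorithms that produce the same iterate.

It remains to find the polylogarithmic factor in Theorem 4.4, and to extend both results to adaptively refined and algebraic hierarchies.
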